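# One-class SVM with Outliers in Polynomial Time: Margin Bounds for Nonnegative Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

One-class SVM with outliers asks for $z$ points whose removal leaves the widest margin $\rho$. Known algorithms that discard $(1+\delta)z$ points and guarantee the margin take time exponential in $(D/\rho)^2$, where $D$ is the diameter of the inliers. In this paper, we study what polynomial time can achieve when the kernel is nonnegative, as the Gaussian and Laplace kernels are.

We show that $\nu$-SVM always attains margin $\sqrt{\delta/(1+\delta)}\,\rho$. For small $\delta$, a new randomized algorithm, *Hermite Rounding*, attains $(1-o(1))\sqrt{2e\,\delta\ln(1/\delta)}\,\rho$. Over the class of all nonnegative kernels, the second bound is optimal as $\delta\to0$, including the constant $2e$, under the Small-Set Expansion Hypothesis. The loss $1/(1+\delta)$ in squared margin of the first bound is optimal up to a constant factor unless P = NP. For the Gaussian kernel in fixed dimension, we also give a polynomial-time approximation scheme that discards exactly $z$ points.

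## 1 Introduction

One-class Support Vector Machine (SVM) separates a set of points from the origin by a hyperplane of maximum margin (Schölkopf et al. 2001). A few outliers can destroy the margin, and there are two ways to respond. The first is to limit the influence of each point, as in $\nu$-SVM and its geometric form, the reduced convex hull (Crisp and Burges 1999). The second is to search for the outliers and remove them.

Ding and Xu (2015) argued for the second way. Their Random Gradient Descent tree discards $(1+\delta)z$ points and attains margin $(1-\epsilon)\rho$. Its running time is linear in the input size, but exponential in $(D/\rho)^2$. For fixed $\delta$, this exponential dependence remains in later algorithms (Diakonikolas, Kane, and Manurangsi 2019; Ding 2020). It is a serious obstacle with kernels. If the inliers form $M$ distant clusters, the Gaussian kernel makes $(D/\rho)^2$ at least of order $M$.

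Hardness results are known for general point sets (Diakonikolas, Kane, and Manurangsi 2019; Ding, Yang, and Huang 2020), but they use points with negative inner products. In the usual applications of one-class SVM, all inner products are nonnegative. This holds for the Gaussian and Laplace kernels, and for the linear kernel on word counts or histograms. Two basic questions therefore remain for these inputs. How wide a margin can be guaranteed in polynomial time? How much can explicit removal gain over $\nu$-SVM?

### 1.1 Our Results

We say that an algorithm has *ratio* $r$ if it discards at most $(1+\delta)z$ points and attains margin at least $r\rho$. For one-class SVM with a nonnegative kernel, we prove the following bounds on $r^2$. They do not depend on $D/\rho$, the dimension, or the number of points.

| | Polynomial time | Hard to exceed |
|---|---|---|
| every $\delta>0$ | $1-\frac1{1+\delta}$ (Theorem 1) | $1-\frac1{800(1+\delta)}$, unless P = NP (Theorem 3) |
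| $\delta\to0$ | $(2e-o(1))\,\delta\ln\frac1\delta$ (Theorem 2, randomized) | $(2e+o(1))\,\delta\ln\frac1\delta$, under the Small-Set Expansion Hypothesis (Theorem 4) |

The first algorithm is $\nu$-SVM, and our analysis of its hyperplane is tight. Thus, as $\delta\to0$, explicit removal improves the worst-case margin of $\nu$-SVM by a factor of $(1+o(1))\sqrt{2e\ln(1/\delta)}$. Under the hypothesis, any larger improvement is NP-hard.

Theorems 1 and 3 also cover arbitrary one-class instances, through a parameter that measures the most negative inner product. The hard instances in the table use the linear kernel on nonnegative vectors. We do not prove hardness for the Gaussian kernel. For that kernel in fixed dimension, ratio $1-\epsilon$ is possible even with $\delta=0$ (Theorem 5).

The closest work in technique is by Ghoshal and Lee (2022). Under the same hypothesis, they found the approximability of Densest $k$-Subgraph with $k=\mu n$ to be $\Theta(\mu\log(1/\mu))$, using an algorithm with time $n^{\mathrm{poly}(1/\mu)}$. Their objective is a sum over pairs, whereas a margin must hold for every retained point. The gain of a logarithmic factor from Gaussian rounding also appears in (Kindler, Kolla, and Trevisan 2016).

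## 2 Reduced Convex Hull

In this section, we define the problem and analyze $\nu$-SVM.

### 2.1 Polytope Distance and One-class SVM

Let $p_1,\dots,p_n\in\mathbb R^d$, with repetitions allowed, and let $K_{ij}=\langle p_i,p_j\rangle$. If only the kernel matrix $K$ is given, factoring it yields such points with $d\le n$. We follow the usual convention of treating convex programs as solved exactly.

For $A\subseteq[n]$, let $\rho(A)$ be the distance from the origin to $\mathrm{conv}\{p_i:i\in A\}$. Every $w\ne0$ satisfies
$$\rho(A)\ge\min_{i\in A}\langle w,p_i\rangle/\|w\|.$$
If $\rho(A)>0$, equality holds when $w$ is the point of the hull closest to the origin. So $\rho(A)$ is the margin of $A$.

**Definition 1.** *Given $z$, let $\rho=\max_{|S|=n-z}\rho(S)$, and let $S$ denote a maximizer. We assume $\rho>0$ and $(1+\delta)z<n$. A set $T$ is* admissible *if $|T|\ge n-(1+\delta)z$. An admissible set has* ratio $r$ *if $\rho(T)\ge r\rho$.*

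Ratio $1-\epsilon$ is the $(\epsilon,\delta)$-approximation of Ding and Xu (2015).

**Definition 2.** *Let $\Lambda=1-\min_{i,j}K_{ij}/\rho^2$. The instance is* nonnegative *if all $K_{ij}\ge0$, that is, if $\Lambda\le1$.*

We always have $\Lambda\ge0$, because $\rho^2$ is a weighted average of entries of $K$.

**Lemma 1.** *Write $\mathrm{cap}(A)=\rho(A)^{-2}$ and $\mathrm{cap}(\emptyset)=0$. In a nonnegative instance, $\mathrm{cap}(A\cup B)\le\mathrm{cap}(A)+\mathrm{cap}(B)$.*

*Proof.* Assume that both sets are nonempty and have positive margin. A point in the hull of $A\cup B$ has the form $sx+(1-s)x'$, with $x$ and $x'$ in the two hulls. Since $\langle x,x'\rangle\ge0$, its squared norm is at least $s^2\rho(A)^2+(1-s)^2\rho(B)^2$. By Cauchy–Schwarz, this is at least $1/(\mathrm{cap}(A)+\mathrm{cap}(B))$. □

### 2.2 The Margin of ν-SVM

Let $m=\lfloor(1+\delta)z\rfloor+1$. The reduced convex hull consists of the points $\sum_i\mu_ip_i$ with $\sum_i\mu_i=1$ and $0\le\mu_i\le1/m$. Its closest point to the origin is the normal vector of $\nu$-SVM for $\nu=m/n$. Algorithm 1 is the algorithm of Gilbert (1966) on this hull, as in (Mavroforakis, Sdralis, and Theodoridis 2007). Our contribution here is the guarantee.

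**Algorithm 1** (Gilbert Algorithm on the reduced hull)

1. Let $x$ be the centroid of all points.
2. Repeat $h$ times:
   - Let $v$ be the centroid of the $m$ points with the smallest $\langle x,p_i\rangle$.
   - Record $x$ and its *gap* $\xi=\langle x,x-v\rangle$.
   - Move $x$ to the point of the segment $xv$ closest to the origin.
3. Take the recorded $x$ with the smallest gap. Discard the $m-1$ points with the smallest $\langle x,p_i\rangle$, and return the remaining set $T$.

**Theorem 1.** *Let $\delta>0$, $q=\delta/(1+\delta)$ and $h\ge3$, and let $\Delta$ be the diameter of the input. Then $T$ is admissible and*
$$\rho(T)^2\ge\Big(1-\frac{\Lambda}{1+\delta}\Big)\rho^2-\frac{14\Delta^2}{qh}.$$
*The last term disappears if Step 3 uses the exact $\nu$-SVM solution. In particular, $\nu$-SVM has ratio $\sqrt{\delta/(1+\delta)}$ on nonnegative instances.*

*Proof.* Admissibility follows from $m-1\le(1+\delta)z$. The Frank–Wolfe gap bound (Jaggi 2013, Theorem 2), applied to $\|x\|^2/2$ on a set of diameter at most $\Delta$, says that one of the first $h$ iterates has $\xi\le7\Delta^2/h$. The exact solution has $\xi=0$.

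Write $x=\sum\mu_ip_i$, $v=\sum\mu'_ip_i$ and $f_i=\langle x,p_i\rangle$. Let $\tau$ be the $m$-th smallest $f_i$. We have $\mu'_i=0$ when $f_i>\tau$, and $\mu'_i=1/m\ge\mu_i$ when $f_i<\tau$. Hence
$$\xi=\sum_i(\mu_i-\mu_i')(f_i-\tau)\ge\sum_i\mu_i(f_i-\tau)_+. \tag{1}$$

Let $s=\sum_{i\in S}\mu_i\ge1-z/m\ge q$ and $x_S=\sum_{i\in S}\mu_ip_i$. Then $\|x_S\|\ge s\rho$. By (1) and Definition 2,
$$s\tau+\xi\ge\langle x_S,x\rangle\ge s^2\rho^2+s(1-s)(1-\Lambda)\rho^2 .$$
Dividing by $s$ gives $\tau\ge(1-\Lambda(1-q))\rho^2-\xi/q$.

If $\tau\le0$, the claimed bound is trivial. Otherwise, (1) gives $\|x\|^2=\sum\mu_if_i\le\tau+\xi$, and so
$$\rho(T)^2\ge\tau^2/(\tau+\xi)\ge\tau-\xi\ge(1-\Lambda(1-q))\rho^2-2\xi/q. \qquad\square$$

**Remark 1.** The bound is tight for the hyperplane of $\nu$-SVM, however $\nu$ is tuned. Take $k=\lfloor\delta z\rfloor+1$ copies of a unit vector and $z$ copies of an orthogonal vector of squared norm $k/z$. Then $\rho\ge1$. The centroid has inner product $k/n$ with every point, so it is the closest point of every reduced hull. Along it, all points have projection $\sqrt{k/n}$, which tends to $\sqrt{\delta/(1+\delta)}$ as $z\to\infty$.

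### 2.3 Time and Space Complexity

With linear-time selection, each iteration takes $O(nd)$ time, and the space is $O(nd)$. An additive error of $\eta\rho^2$ in Theorem 1 therefore costs $O(nd\,\Delta^2/(q\eta\rho^2))$ time.

## 3 Hermite Rounding

In this section, the instance is nonnegative. We fix a small constant $\eta>0$, write $\ell=\ln(1/\delta)$, and assume that $\delta$ is small enough in terms of $\eta$.

### 3.1 The Algorithm

We use a semidefinite program whose variables are an $n\times n$ matrix $X$, a $d\times d$ matrix $\Omega$, and a matrix $B$ with columns $b_1,\dots,b_n\in\mathbb R^d$:
$$\begin{gathered}\begin{pmatrix}X&B^{\top}\\B&\Omega\end{pmatrix}\succeq0,\qquad \mathrm{tr}\,\Omega\le1,\qquad \mathrm{tr}\,X\ge n-z,\\ \|b_i\|\le X_{ii}\le1,\qquad \langle b_i,p_j\rangle\ge\rho X_{ij}\ge0\quad\text{for all }i,j.\end{gathered} \tag{2}$$

To see that it is feasible, let $\chi$ be the indicator of $S$ and $w$ the optimal unit normal. Take $X=\chi\chi^\top$, $b_i=\chi_iw$ and $\Omega=ww^\top$. Since $w$ is a nonnegative combination of input points, $\langle w,p_j\rangle\ge0$ holds even for outliers.

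Program (2) stays feasible if $\rho$ is decreased. Nonnegativity also gives $\rho\in[a/\sqrt n,a]$, where $a=\min_{i\in S}\|p_i\|$. So one of $O(n\log n/\eta)$ guesses lies in $[(1-\eta)\rho,\rho]$. We try them all, keep the best output, and write $\rho$ for the good guess below.

Let $y_i=X_{ii}$. For indices with $y_i>0$, choose unit vectors $u_i$ such that
$$\langle u_i,u_j\rangle=R_{ij}:=X_{ij}/\sqrt{y_iy_j}\in[0,1].$$

**Main idea.** Points with $y_i\ge\delta\ell^2$ can all be kept at negligible cost, and we need only a few more. The program certifies squared margin about $\delta\rho^2$ on the points with $y_i\gtrsim\delta$, but for the kernel $K_{ij}R_{ij}$. We solve a second SVM whose kernel is essentially $K_{ij}\exp(t^2R_{ij})$, with $t^2\approx2\ell$. Since $e^x\ge ex$, its squared margin is at least about $2e\delta\ell\rho^2$. Hermite polynomials turn its solution into a random hyperplane in the original space, which retains this margin on enough points.

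Let $\mathrm{He}_a$ be the monic Hermite polynomial of degree $a$, and let $E_k(x)=\sum_{a=0}^kx^a/a!$. Fix $k=k(\eta)\ge2$ such that
$$E_k(x)\ge(1-\eta)ex\quad\text{for all }x\ge0. \tag{3}$$
Such a $k$ exists because $E_k\to e^x$ uniformly on $[0,4]$, and $x+x^2/2\ge ex$ for $x\ge4$. Put $t=\sqrt{2(1-\eta)\ell}$.

**Algorithm 2** (Hermite Rounding)

1. Solve (2). Let $H=\{i:y_i\ge\delta\ell^2\}$ and $A=\{i:(1-\eta)\delta\le y_i<\delta\ell^2\}$. If $H$ is admissible, return it.
2. For each $i\in A$, form $A_i=\{j\in A:X_{ij}\ge\delta^{1/4}y_i\}$.
3. Let $K'_{ij}=K_{ij}E_k(t^2R_{ij})$ for $i,j\in A$. Find the probability vector $\mu$ on $A$ minimizing $\mu^\top K'\mu$, and call the minimum $\sigma^2$. Define
$$f(g)=\sum_{i\in A}\mu_i\,p_i\sum_{a=0}^k\frac{t^a}{a!}\mathrm{He}_a(\langle g,u_i\rangle),$$
$$Z_j(g)=\langle f(g),p_j\rangle-\frac{\sigma^2}2-\frac{\|f(g)\|^2}{2(1+\eta)^2}.$$
4. For each of $\lceil5/\delta\rceil$ independent standard Gaussian vectors $g$, form $A_g=\{j\in A:Z_j(g)\ge0\}$.
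5. Among the admissible sets of the form $H\cup A_i$ or $H\cup A_g$, return one of largest margin.

### 3.2 Correctness

**Theorem 2.** *For every $\epsilon>0$ there are $\eta,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$. On every nonnegative instance, Algorithm 2 has ratio $(1-\epsilon)\sqrt{2e\,\delta\ln(1/\delta)}$ with probability at least $0.99$.*

We need three lemmas. Lemma 2 extracts a margin from the program, Lemma 3 counts the points still needed, and Lemma 4 analyzes the random hyperplane.

**Lemma 2.** *Let $\tau>0$, and let $\mu$ be a probability vector supported on $\{i:y_i\ge\tau\}$. Then $\sum_{i,j}\mu_i\mu_jK_{ij}R_{ij}\ge\tau\rho^2$.*

*Proof.* Write the block matrix in (2) as the Gram matrix of vectors $v_1,\dots,v_n,\omega_1,\dots,\omega_d$. We may take $u_i=v_i/\sqrt{y_i}$. The tensor $W=\sum_ae_a\otimes\omega_a$ has norm at most $1$, and
$$\langle W,p_i\otimes u_i\rangle=\langle b_i,p_i\rangle/\sqrt{y_i}\ge\rho\sqrt{y_i}.$$
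Hence $\|\sum_i\mu_i\,p_i\otimes u_i\|\ge\rho\sqrt\tau$. Squaring gives the claim. □

Since $K_{ij}\ge K_{ij}R_{ij}\ge0$, Lemma 2 and (3) imply
$$\mathrm{cap}(H)\le\frac1{\delta\ell^2\rho^2},\qquad \sigma^2\ge(1-\eta)^3\,2e\,\delta\ell\rho^2. \tag{4}$$

**Lemma 3.** *Suppose $H$ is not admissible. Then $A\neq\emptyset$, and $H\cup A'$ is admissible for every $A'\subseteq A$ with $|A'|\ge(2\delta\ell^4/\eta)|A|$.*

*Proof.* Let $N=[n]\setminus H$, so $|N|>(1+\delta)z$. From $\sum_i(1-y_i)\le z$ we get
$$\frac{\delta|N|}{1+\delta}<|N|-z\le\sum_{i\in N}y_i\le\delta\ell^2|A|+(1-\eta)\delta|N|.$$
For $\delta\le\eta/2$, this gives $|A|\ge\eta|N|/(2\ell^2)$. Therefore $|A'|\ge\delta\ell^2|N|\ge\sum_{i\in N}y_i\ge|N|-z$. □

We use the following standard facts (O'Donnell 2014, Chapters 9 and 11). Here $g$ is a standard Gaussian vector, $u,u'$ are unit vectors, and $F$ is a polynomial of degree at most $k$.

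- **(G1)** $\mathbb E[\mathrm{He}_a(\langle g,u\rangle)\mathrm{He}_b(\langle g,u'\rangle)]$ equals $a!\langle u,u'\rangle^a$ if $a=b$, and $0$ otherwise. Also, $\mathbb E\,\mathrm{He}_a(\langle g,u\rangle+s)=s^a$.
- **(G2)** $\mathbb E\|\nabla F\|^2\le k\,\mathbb EF^2$.
- **(G3)** $\Pr[F\ge\mathbb EF]\ge9^{-k}/4$.

For (G3), normalize a nonconstant $F$ to mean $0$ and variance $1$. Hypercontractivity gives $\mathbb EF^4\le9^k$, so Hölder's inequality gives $\mathbb E|F|\ge3^{-k}$. Finally, $\mathbb E|F|=2\mathbb EF_+\le2\sqrt{\Pr[F\ge0]}$.

**Lemma 4.** *Suppose $|A_i|<\delta^{1/4}|A|$ for all $i\in A$. Then $\mathbb E|A_g|\ge2\delta^{1-\eta/2}|A|$.*

*Proof.* For $j\in A\setminus A_i$ we have $R_{ij}\le\delta^{1/4}\sqrt{y_i/y_j}\le2\ell\delta^{1/4}$. So every row sum of the nonnegative matrix $(R_{ij})_{i,j\in A}$ is at most $\xi|A|$, where $\xi=3\ell\delta^{1/4}$. This bounds its largest eigenvalue, and hence
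$$\frac1{|A|}\sum_{j\in A}u_ju_j^\top\preceq\xi I. \tag{5}$$

For a vector-valued polynomial, write $\|F\|_G^2=\mathbb E\|F(g)\|^2$. By (G1), $\|f\|_G^2=\mu^\top K'\mu=\sigma^2$. By (5) and (G2), the average of $\|\partial_{u_j}f\|_G^2$ over $j\in A$ is at most $\xi k\sigma^2$. Thus at least half of the indices $j$ satisfy $\|\partial_{u_j}f\|_G^2\le2\xi k\sigma^2$. Fix such a $j$.

Repeated use of (G2) gives $\|\partial^a_{u_j}f\|_G\le\sqrt{2\xi}\,k^{a/2}\sigma$ for $a\ge1$. By Taylor's formula,
$$\|f(\cdot+tu_j)\|_G\le\sigma\Big(1+\sqrt{2\xi}\sum_{a=1}^k(t\sqrt k)^a\Big)\le(1+\eta)\sigma. \tag{6}$$
The last step holds for small $\delta$, because $k$ is fixed and $t^2\le2\ell$. By (G1) and the optimality of $\mu$,
$$\mathbb E\langle f(g+tu_j),p_j\rangle=\sum_i\mu_iK_{ij}E_k(t^2R_{ij})=(K'\mu)_j\ge\sigma^2. \tag{7}$$

Together, (6) and (7) give $\mathbb EZ_j(g+tu_j)\ge0$. The degree of $Z_j$ is at most $2k$, so (G3) gives $\Pr[Z_j(g+tu_j)\ge0]\ge c:=9^{-2k}/4$.

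Choose $b=b(k)$ with $\Pr[\langle g,u_j\rangle>b]\le c/2$. Undoing the shift,
$$\Pr[Z_j(g)\ge0]=\mathbb E\big[\mathbf 1\{Z_j(g+tu_j)\ge0\}\,e^{-t\langle g,u_j\rangle-t^2/2}\big]\ge\frac c2e^{-bt}\delta^{1-\eta}.$$
For small $\delta$, this is at least $4\delta^{1-\eta/2}$. Summing over the chosen half of $A$ proves the lemma. □

*Proof* **(of Theorem 2).** If $H$ is admissible, (4) suffices. Otherwise there are two cases.

Suppose some $|A_i|\ge\delta^{1/4}|A|$, and set $A'=A_i$. For $j\in A_i$, program (2) gives $\langle b_i,p_j\rangle\ge\rho\delta^{1/4}y_i>0$ and $\|b_i\|\le y_i$. Hence $\rho(A')^2\ge\sqrt\delta\,\rho^2$.

In the remaining case, Lemma 4 and $|A_g|\le|A|$ show that each trial has $|A_g|\ge\delta^{1-\eta/2}|A|$ with probability at least $\delta^{1-\eta/2}\ge\delta$. So some trial succeeds with probability at least $1-e^{-5}>0.99$, and we set $A'=A_g$. For $j\in A_g$, the inequality $Z_j(g)\ge0$ forces $f(g)\ne0$. By AM–GM, it also gives $\langle f(g),p_j\rangle\ge\sigma\|f(g)\|/(1+\eta)$. Hence $\rho(A')\ge\sigma/(1+\eta)$.

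In both cases, Lemma 3 shows that $H\cup A'$ is admissible for small $\delta$. By Lemma 1 and (4),
$$\mathrm{cap}(H\cup A')\le\frac1{\delta\ell^2\rho^2}+\frac{(1+\eta)^2}{(1-\eta)^3\,2e\,\delta\ell\rho^2}=\frac{1+O(\eta)}{2e\,\delta\ell\rho^2}.$$
Taking $\eta$ to be a small multiple of $\epsilon$ completes the proof. □

### 3.3 Time and Space Complexity

The matrix $K'$ is positive semidefinite by the Schur product theorem, so Step 3 is a convex quadratic program. For fixed $\epsilon$, the time and space are therefore polynomial in $n$, $d$ and $1/\delta$.

In particular, we may take $\delta=1/(z+1)$. This gives a polynomial-time algorithm for nonnegative instances that discards at most $z$ points and has ratio $(1-o(1))\sqrt{2e\ln z/z}$ as $z\to\infty$.

## 4 Hardness

We first match Theorem 1 up to a constant factor in its loss, and then match Theorem 2 asymptotically.

### 4.1 NP-hardness for Every δ

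**Theorem 3.** *Fix $\delta>0$, $\Lambda_0\ge1$ and $r>0$ with $r^2>1-\Lambda_0/(800(1+\delta))$. It is NP-hard to achieve ratio $r$ on instances with $\Lambda\le\Lambda_0$.*

*Proof.* Dinur et al. (2005) proved the following for every $k\ge3$ and $\epsilon>0$. Given a $k$-uniform hypergraph on $N$ vertices, it is NP-hard to distinguish two cases:

- **YES:** some vertex cover has size at most $(1/(k-1)+\epsilon)N$.
- **NO:** every independent set has size at most $\epsilon N$.

We take $k=\lceil4(1+\delta)\rceil\le5(1+\delta)$ and weaken these bounds to $2N/k$ and $N/4$.

Consider vectors $w$ with coordinates $a_v,b_v$ for each vertex $v$ and one more coordinate $c$, under the Euclidean norm
$$\|w\|^2=\frac1N\sum_v(a_v^2+b_v^2)+\frac{c^2}4.$$
For each vertex $v$ and edge $e$, create the points $p$ whose constraints $\langle w,p\rangle\ge1$ read
$$b_v\ge1,\qquad \frac{a_v+b_v}2\ge1,\qquad \frac1{2k}\sum_{v\in e}a_v+\frac c2\ge1 .$$
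All these points have nonnegative coordinates. Use one copy of each point of the first type and $N$ copies of each other point. Let $z=\lfloor2N/k\rfloor$, so that $(1+\delta)z\le N/2$. The all-ones vector $w_0$ satisfies every constraint with equality, and $\|w_0\|^2=9/4$.

*YES case.* Set $(a_v,b_v)=(17/16,15/16)$ on the cover and $(1,1)$ elsewhere, and set $c=1-1/(16k)$. Only the constraints $b_v\ge1$ on the cover fail, and
$$\|w\|^2\le2+\frac1{64k}+\frac14\Big(1-\frac1{16k}\Big)^2\le\frac94-\frac1{70k}\le\frac94(1-\epsilon_0),$$
where $\epsilon_0=1/(800(1+\delta))$.

*NO case.* Let $w$ satisfy the constraints of an admissible set. It satisfies all constraints of the last two types, and $b_v\ge1$ on at least $N/2$ vertices. A maximal matching among these vertices leaves an independent set, so it covers at least $N/4$ of them. On each matched edge, $\sum_{v\in e}(a_v+b_v-2)\ge k(1-c)$. Also, $a_v+b_v-2\ge0$ for every $v$. Hence
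$$\langle w-w_0,w_0\rangle=\frac1N\sum_v(a_v+b_v-2)-\frac{1-c}4\ge0,$$
which gives $\|w\|\ge\|w_0\|$.

Now rescale and rotate so that every point has first coordinate $1$, in the direction of $w_0$. In the YES case, $\rho^2\ge1+g$, where $g=\epsilon_0/(1-\epsilon_0)$. In the NO case, every admissible $T$ has $\rho(T)^2\le1$.

Replace the first coordinate of every point by $s\in[0,1]$, where $s^2=\max\{0,(1+g)/\Lambda_0-g\}$. This subtracts $1-s^2$ from every $K_{ij}$ and every $\rho(T)^2$. In the YES case, we now have $\rho^2\ge s^2+g$ and
$$\Lambda\le1+\frac{1-s^2}{s^2+g}\le\Lambda_0.$$
In the NO case, $\rho(T)^2\le s^2$ for every admissible $T$. Since $s^2/(s^2+g)=\max\{0,1-\epsilon_0\Lambda_0\}<r^2$, ratio $r$ distinguishes the two cases. □

### 4.2 The Constant 2e

We identify a regular graph on a vertex set $V$ with its random-walk operator $G$. Measures, norms and inner products in this subsection refer to uniform distributions.

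**Small-Set Expansion Hypothesis** (Raghavendra and Steurer 2010). *For every $\omega>0$ there is $\beta>0$ such that the following two cases are NP-hard to distinguish.*

- **YES:** *some set $U$ of measure $\beta$ has $\langle\mathbf 1_U,G\mathbf 1_U\rangle\ge(1-\omega)\beta$.*
- **NO:** *every set $U$ of measure $\beta$ has $\langle\mathbf 1_U,G\mathbf 1_U\rangle\le\omega\beta$.*

**Theorem 4.** *Assume this hypothesis. For every $\epsilon>0$ and every sufficiently small constant $\delta>0$, it is NP-hard to achieve ratio $(1+\epsilon)\sqrt{2e\,\delta\ln(1/\delta)}$ on nonnegative instances.*

Our reduction uses randomly permuted tuples of vertices, following (Raghavendra and Steurer 2010; Raghavendra, Steurer, and Tulsiani 2012). The logarithmic scale of its noise follows (Ghoshal and Lee 2022). Those analyses lose constant factors, so we give a direct one.

We may assume $\beta|V|\ge2$. Let $W$ have measure $M\beta$, with $M\ge1$. A random subset of $W$ of measure $\beta$ contains any given pair from $W$ with probability at least $1/(2M^2)$. So in the NO case,
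$$\langle\mathbf 1_W,G\mathbf 1_W\rangle\le2M^2\omega\beta. \tag{8}$$
Taking $W=V$ shows that NO instances exist only if $\beta\le2\omega$, which we therefore assume.

**The instance.** We choose small constants in the order $\kappa,\delta,\zeta,\theta,\omega$, each small enough in terms of $\epsilon$ and the earlier ones. Put
$$\lambda^2=\frac1{2\ln(1/\delta)},\qquad a=\frac1{1+\lambda^2},\qquad L=\Big\lceil\frac{(1+3\kappa)\delta}\beta\Big\rceil,\qquad L'=\lceil(1-\kappa)L\rceil .$$
Draw $x,y\in V^L$ as follows.

1. Choose $x$ uniformly.
2. Independently for each $i\le L'$, let $y_i$ be a random neighbor of $x_i$ with probability $\lambda$, and a uniform vertex otherwise. For $i>L'$, let $y_i$ be a fresh uniform vertex.
3. Permute the coordinates of $x$ and of $y$ by independent uniform permutations.

For every $x\in V^L$, create the point $p_x\in L^2(V^L)$ given by $p_x(y)=|V|^{L}\Pr[y\mid x]$. These points are nonnegative, and $\langle w,p_x\rangle=\mathbb E[w(y)\mid x]$. Let $n=|V|^L$ and $z=n-\lceil(1+\kappa)\delta n\rceil$.

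The NO case rests on two lemmas. The second is an approximate hypercontractive inequality. We prove it one coordinate at a time, in the spirit of (De, Mossel, and Neeman 2013).

**Lemma 5.** *In the NO case, if $M\ge1$ and $B$ has measure at most $M\beta$, then $\|G\mathbf 1_B\|^2\le9M^2\omega^{1/3}\beta$.*

*Proof.* By Markov's inequality, some set $W$ of measure between $\beta$ and $2M\omega^{-1/3}\beta$ contains both $B$ and $\{G\mathbf 1_B>\omega^{1/3}\}$. Then $\|G\mathbf 1_B\|^2\le\omega^{1/3}M\beta+\langle\mathbf 1_W,G\mathbf 1_W\rangle$. Now apply (8). □

**Lemma 6.** *In the NO case, all symmetric functions $F,H:V^L\to[\zeta,1+\zeta]$ satisfy*
$$\mathbb E\big[F(x)^aH(y)^{1/2}\big]\le e^{\zeta}(\mathbb EF)^a(\mathbb EH)^{1/2}.$$

*Proof.* By symmetry we may omit Step 3, so that the pairs $(x_i,y_i)$ are independent. Let $F_i=\mathbb E[F\mid x_1,\dots,x_i]$ and $H_i=\mathbb E[H\mid y_1,\dots,y_i]$. Fix the first $i-1$ pairs, and set
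$$\phi(x_i)=F_i/F_{i-1}-1,\qquad \psi(y_i)=H_i/H_{i-1}-1 .$$
Both functions have mean zero and absolute value at most $1/\zeta$. Let $v=1/(\zeta^2\kappa L)$, so that $\beta\le v\le\beta/(\zeta^2\kappa\delta)$. We claim that
$$\mathbb E\big[(1+\phi)^a(1+\psi)^{1/2}\big]\le1+O(\theta v), \tag{9}$$
with an absolute implied constant. Applying (9) for all $i$ gives a total factor of $\exp(O(\theta/(\zeta^2\kappa)))\le e^\zeta$, which proves the lemma.

For $i>L'$, (9) follows from independence and Jensen's inequality. Now let $i\le L'$. With $x_1,\dots,x_{i-1}$ fixed, $F$ is symmetric in its $L-i+1>\kappa L$ remaining coordinates. Its centered conditional expectations on these single coordinates are orthogonal and have equal norms. Their squared norms sum to at most the conditional variance of $F$, which is at most $1$. Hence $\|\phi\|^2\le v$, and likewise $\|\psi\|^2\le v$.

Put $\Phi=(1+\phi)^a-1$ and $\Psi=(1+\psi)^{1/2}-1$. The left side of (9) equals
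$$1+\mathbb E\Phi+\mathbb E\Psi+(1-\lambda)\,\mathbb E\Phi\,\mathbb E\Psi+\lambda\langle\Phi,G\Psi\rangle. \tag{10}$$
Since $\phi>-1$, we have $|\Phi|\le|\phi|$ and $-\phi^2\le\Phi-a\phi\le0$. The same holds for $\Psi$, with $1/2$ in place of $a$. In particular, $\mathbb E\Phi\,\mathbb E\Psi\le v^2\le\theta v$.

Let $\phi_0$ and $\Phi_0$ equal $\phi$ and $\Phi$ where $|\phi|\le\theta$, and vanish elsewhere. Define $\psi_0$ and $\Psi_0$ in the same way. Taylor's formula on $\{|\phi|\le\theta\}$, together with $\Phi-a\phi\le0$ elsewhere, gives
$$\mathbb E\Phi\le-\tfrac{a(1-a)}2\|\phi_0\|^2+O(\theta v),\qquad \|\Phi_0\|\le a\|\phi_0\|+\theta\sqrt v.$$
The analogous bounds hold for $\Psi$.

The remainder $\Phi-\Phi_0$ is bounded by $1/\zeta$. Its support has measure at most $v/\theta^2\le M\beta$, where $M=1/(\theta^2\zeta^2\kappa\delta)$ does not depend on $\omega$. For small $\omega$, Lemma 5 thus gives $\|G(\Phi-\Phi_0)\|\le\theta\sqrt v$, and likewise for $\Psi$. Since $G$ is a self-adjoint contraction,
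$$\langle\Phi,G\Psi\rangle\le\tfrac a2\|\phi_0\|\|\psi_0\|+O(\theta v).$$

Finally, $a(1-a)=\lambda^2a^2$. Substituting these bounds in (10), we obtain at most
$$1-\tfrac12\big(\lambda a\|\phi_0\|-\tfrac12\|\psi_0\|\big)^2+O(\theta v).$$
This proves (9). □

*Proof* **(of Theorem 4).** *YES case.* Let $w(y)$ count the coordinates of $y$ that lie in $U$. Then $\|w\|^2\le L\beta+(L\beta)^2\le(1+5\kappa)\delta$.

The set $U'=\{u\in U:G\mathbf 1_U(u)\ge1-\sqrt\omega\}$ has measure at least $(1-\sqrt\omega)\beta$. So the fraction of tuples $x$ with a coordinate in $U'$ is at least $1-e^{-(1+2\kappa)\delta}\ge(1+\kappa)\delta$. Given such an $x$, that coordinate came from a uniformly random position. Therefore
$$\langle w,p_x\rangle\ge(1-\kappa)\lambda(1-\sqrt\omega).$$
It follows that $\rho^2\ge(1-O(\kappa))\lambda^2/\delta$.

*NO case.* An admissible set $T$ has measure $\alpha\ge\kappa\delta$. Let $g(y)=\Pr[x\in T\mid y]$. This function is symmetric, takes values in $[0,1]$, and has mean $\alpha$. Moreover, $g/\alpha$ is the centroid of $\{p_x:x\in T\}$, so $\rho(T)\le\|g\|/\alpha$.

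Let $F$ be the average of $\mathbf 1_T$ over all coordinate permutations. We have $Fg\le(F+\zeta)^a(g^2+\zeta)^{1/2}$, so Lemma 6 gives
$$\|g\|^2=\mathbb E[F(x)g(y)]\le e^\zeta(\alpha+\zeta)^a(\|g\|^2+\zeta)^{1/2}.$$
Since $\|g\|\ge\alpha\ge\kappa\delta$ and $\zeta$ is small, this implies $\|g\|\le(1+\kappa)\alpha^a$. Using $1-a\le\lambda^2$ and $\delta^{-2\lambda^2}=e$, we get
$$\rho(T)^2\le(1+\kappa)^2(\kappa\delta)^{-2\lambda^2}\le(1+O(\kappa))\,e .$$

The quotient of the NO and YES bounds is $(1+O(\kappa))\,2e\,\delta\ln(1/\delta)$. Since $L$ is constant, the reduction takes polynomial time. □

**Remark 2.** The outlier fraction $z/n$ in Theorem 4 can be made as small a constant as we like. Keep $z$ fixed and add copies of a large constant function. They satisfy the YES margin, and an admissible set must still contain a $\kappa\delta$ fraction of the original points.

## 5 Gaussian Kernel in Fixed Dimension

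For low-dimensional data, Lemma 1 can be combined with shifted grids (Hochbaum and Maass 1985) and enumeration of core-sets (Bădoiu, Har-Peled, and Indyk 2002).

**Theorem 5.** *Fix $k$ and $\epsilon>0$. For the Gaussian kernel of any bandwidth on $x_1,\dots,x_n\in\mathbb R^k$, a set of exactly $n-z$ points with margin at least $(1-\epsilon)\rho$ can be found in polynomial time.*

*Proof.* Rescale so that $K_{ij}=e^{-\|x_i-x_j\|^2}$. Divide the closest point of the hull of $S$ by $\rho^2$, and write the result as $w=\sum_{i\in S}\alpha_ip_i$. Then $\alpha_i\ge0$ and $\sum_i\alpha_i=\mathrm{cap}(S)$. Also, $\langle w,p_j\rangle\ge1$ on $S$, with equality whenever $\alpha_j>0$.

The equalities show that every unit cube has $\alpha$-mass at most $e^k$. Hence there is an integer $t=t(k,\epsilon)$ such that points at $\ell_\infty$-distance at least $t$ from $x_j$ contribute at most $\epsilon$ to $\langle w,p_j\rangle$.

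Take a grid of constant integer side $s$, with $(1+2t/s)^k\le1+\epsilon$. For a cell $Q$, let $Q^+$ be $Q$ enlarged by $t$ on every side, and let $w_Q=\sum_{x_i\in Q^+}\alpha_ip_i$. Then $\langle w_Q,p_j\rangle\ge1-\epsilon$ on $S\cap Q$, and $\|w_Q\|^2\le\langle w_Q,w\rangle=\alpha(Q^+)$. So
$$\mathrm{cap}(S\cap Q)\le\alpha(Q^+)/(1-\epsilon)^2\le C$$
for a constant $C=C(k,\epsilon)$. By averaging, one of the $s^k$ integer shifts of the grid satisfies
$$\sum_Q\mathrm{cap}(S\cap Q)\le(1+\epsilon)(1-\epsilon)^{-2}\,\mathrm{cap}(S).$$

The gap bound used in Theorem 1 also holds with the fixed step sizes $2/(i+2)$. Apply it to the hull of $S\cap Q$, starting at a vertex, with $\Delta^2\le2$ and $h=\lceil14C/\epsilon\rceil$. Some iterate $x$ has gap $\xi\le\epsilon\rho(S\cap Q)^2$. Its margin on $S\cap Q$ is $\|x\|-\xi/\|x\|\ge(1-\epsilon)\rho(S\cap Q)$. This iterate is determined by a sequence of at most $h$ input points.

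For each shift and each nonempty cell, we enumerate these $n^{O(h)}$ vectors. For each vector and each $j\ge0$, we list the $j$ points of the cell with the largest projections. The list for $Q$ then contains a set of size $|S\cap Q|$ whose $\mathrm{cap}$ is at most $(1-\epsilon)^{-2}\mathrm{cap}(S\cap Q)$.

Dynamic programming selects one listed set per cell, with total size $n-z$ and least total $\mathrm{cap}$. For the good shift, Lemma 1 shows that their union has margin at least $(1-O(\epsilon))\rho$. Rescaling $\epsilon$ completes the proof. □

## 6 Conclusions

For one-class SVM with a nonnegative kernel, a constant fraction of the optimal margin can be guaranteed in polynomial time for every fixed $\delta>0$, however large $D/\rho$ is. For large $\delta$, the loss of $\nu$-SVM is optimal up to a constant factor unless P = NP. As $\delta\to0$, explicit removal attains ratio $(1-o(1))\sqrt{2e\,\delta\ln(1/\delta)}$, which is optimal over nonnegative kernels under the Small-Set Expansion Hypothesis.

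The guarantee of Algorithm 2 is asymptotic, and we have not tested it experimentally. The exact ratio for a fixed $\delta$ remains open, as does the existence of an approximation scheme for the Gaussian kernel in high dimension.

## References

Bădoiu, M.; Har-Peled, S.; and Indyk, P. 2002. Approximate clustering via core-sets. In *STOC*.

Crisp, D. J., and Burges, C. J. C. 1999. A geometric interpretation of ν-SVM classifiers. In *NIPS*.

De, A.; Mossel, E.; and Neeman, J. 2013. Majority is stablest: discrete and SoS. In *STOC*.

Diakonikolas, I.; Kane, D. M.; and Manurangsi, P. 2019. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*.

Ding, H. 2020. A sub-linear time framework for geometric optimization with outliers in high dimensions. arXiv:2004.10090.

Ding, H., and Xu, J. 2015. Random gradient descent tree: A combinatorial approach for SVM with outliers. In *AAAI*.

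Ding, H.; Yang, F.; and Huang, J. 2020. Defending SVMs against poisoning attacks: the hardness and DBSCAN approach. arXiv:2006.07757.

Dinur, I.; Guruswami, V.; Khot, S.; and Regev, O. 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34(5).

Ghoshal, S., and Lee, E. 2022. A characterization of approximability for biased CSPs. arXiv:2201.04617.

Gilbert, E. G. 1966. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM J. Control* 4(1).

Hochbaum, D. S., and Maass, W. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32(1).

Jaggi, M. 2013. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*.

Kindler, G.; Kolla, A.; and Trevisan, L. 2016. Approximation of non-boolean 2CSP. In *SODA*.

Mavroforakis, M. E.; Sdralis, M.; and Theodoridis, S. 2007. A geometric nearest point algorithm for the efficient solution of the SVM classification task. *IEEE Trans. Neural Networks* 18(5).

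O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Raghavendra, P., and Steurer, D. 2010. Graph expansion and the unique games conjecture. In *STOC*.

Raghavendra, P.; Steurer, D.; and Tulsiani, M. 2012. Reductions between expansion problems. In *CCC*.

Schölkopf, B.; Platt, J. C.; Shawe-Taylor, J.; Smola, A. J.; and Williamson, R. C. 2001. Estimating the support of a high-dimensional distribution. *Neural Computation* 13(7).
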